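\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\im}{im}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{An accelerated Landweber-type operator\\ and its optimal regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extrapolated Landweber-type operator built from a linear operator $A$ and
a quasi-nonexpansive operator $T$ inherits strong quasi-nonexpansivity and
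demi-closedness from $T$. We extend it to a family of operators $V_{m,n}$ which
have these properties under the same assumptions, and which use $m$ products
with each of $A$ and $A^*$ and $mn$ values of $T$. If $\omega$ measures how far
$T$ is from a relaxed metric projection and $K$ is the condition number of the
problem, then the same quantity for $V_{m,n}$ is
$O\big(K^2(1/m^2+\omega/(mn))\big)$. The definition of $V_{m,n}$ involves none
of $\|A\|$, $K$, $\omega$, and the estimate is the best possible at this cost,
up to an absolute constant. The number of products needed to halve the distance
to the solution set drops from order $K^2(1+\omega)$ to order $K$.
\end{abstract}

\section{Preliminaries}

All Hilbert spaces below are real. We write $P_C$ for the metric projection onto
a nonempty closed convex set $C$, $d(\cdot,C)$ for the distance to $C$, and
$\BB(z,R)$ for a closed ball; $\BB(z,\infty)$ is the whole space. For points
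$a,q$ of a Hilbert space $\cH$ put
\[
H(a,q):=\{z\in\cH:\langle a-q,z-q\rangle\le0\}.
\]
Then $P_{H(a,q)}a=q$, $C\subseteq H(a,P_Ca)$, and
\begin{equation}\label{e-H}
\|z-q\|^2+\|q-a\|^2\le\|z-a\|^2\quad\text{for }z\in H(a,q).
\end{equation}

An operator $T:\cH\to\cH$ with $\Fix T\ne\emptyset$ is $\alpha$-\textit{strongly
quasi-nonexpansive} ($\alpha$-SQNE), $\alpha\ge0$, when
$\|Ty-z\|^2\le\|y-z\|^2-\alpha\|Ty-y\|^2$ for $y\in\cH$ and $z\in\Fix T$. Its
fixed point set is then closed and convex. A \textit{cutter} is an operator $G$
with $\emptyset\ne\Fix G\subseteq H(y,Gy)$ for every $y$. The operator $T$ is
$\alpha$-SQNE exactly when $G:=\Id+\frac{1+\alpha}{2}(T-\Id)$ is a cutter
\cite[Corollary 2.1.43]{Ceg12}. We call $T$ \textit{asymptotically regular} if
$T^{k+1}y-T^ky\to0$ for every $y$. It satisfies the \textit{demi-closedness} (DC)
\textit{principle} if $y^k\rightharpoonup y$ and $Ty^k-y^k\to0$ imply
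$y\in\Fix T$. It is \textit{linearly regular} on a set $D$ with \textit{modulus}
$\delta>0$ if $\|Ty-y\|\ge\delta\,d(y,\Fix T)$ for $y\in D$.

Another scale for the last property will be more convenient. We say that a cutter
$G$ has \textit{defect at most} $\omega\ge0$ on $D$ if
\begin{equation}\label{e-defect}
d(y,\Fix G)^2\le(1+\omega)\|Gy-y\|^2\quad\text{for }y\in D.
\end{equation}
For $T$ and $G$ related as above, this means that $T$ has modulus
$\delta=\frac{2}{1+\alpha}(1+\omega)^{-1/2}$. By (\ref{e-H}), inequality
(\ref{e-defect}) implies
\begin{equation}\label{e-near}
\|Gy-P_{\Fix G}\,y\|^2\le\frac{\omega}{1+\omega}\,d(y,\Fix G)^2
\le\omega\|Gy-y\|^2 .
\end{equation}
In particular, the cutters of defect $0$ on $\cH$ are the metric projections.

We shall use twice the following well-known facts about the construction of
Haugazeau \cite{Hau68} (see also \cite{BC01}).

\begin{proposition}\label{p-Hau}
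Let $D_1,D_2,\dots$ be closed convex sets containing a set $C\ne\emptyset$. Let
$a_0:=a$ and $a_k:=P_{H(a,a_{k-1})\cap D_k}\,a$. Then the points $a_k$ are well
defined, $C\subseteq H(a,a_k)$, and
\begin{align}
\|a_k-a_{k-1}\|^2&\le\|a_k-a\|^2-\|a_{k-1}-a\|^2,\label{e-Hau1}\\
\|a_k-z\|^2&\le\|a-z\|^2-\|a_k-a\|^2\quad\text{for }z\in C.\label{e-Hau2}
\end{align}
\end{proposition}

\begin{proof}
We have $H(a,a_0)=\cH$ and, by induction,
$C\subseteq H(a,a_{k-1})\cap D_k\subseteq H(a,a_k)$. Both inequalities are
instances of (\ref{e-H}).
\end{proof}

\section{Accelerated Landweber-type operator}

From now on $A:\cH_1\to\cH_2$ is a nonzero bounded linear operator and
$T:\cH_2\to\cH_2$ is $\alpha$-SQNE with $\im A\cap\Fix T\ne\emptyset$. We put
\[
Q:=\Fix T,\qquad F:=A^{-1}(Q),\qquad \lambda:=\frac{2}{1+\alpha},\qquad
G:=\Id+\frac1\lambda(T-\Id).
\]
Thus $G$ is a cutter with $\Fix G=Q$.

\begin{definition}\rm
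(\cite{Ceg16}) The \textit{extrapolated Landweber-type operator} is given by
\[
V_\tau x:=x+\frac{\|TAx-Ax\|^2}{\|A^*(TAx-Ax)\|^2}\,A^*(TAx-Ax)
\]
for $x\notin F$, and by $V_\tau x:=x$ for $x\in F$.
\end{definition}

With the constant step size $\|A\|^{-2}$, operators of this form go back to
Landweber \cite{Lan51} and Byrne \cite{Byr02}. The step size above was used for
$T=P_Q$ by L\'opez \textit{et al.} \cite{LMWX12}. Cegielski
\cite[Theorem 8]{Ceg16} proved that $\Fix V_\tau=F$, that $V_\tau$ is
$\alpha$-SQNE, that it is asymptotically regular for $\alpha>0$, and that it
inherits the DC principle from $T$. Stronger kinds of regularity were studied by
Cegielski and Al-Musallam \cite{CM16} and by Cegielski, Reich and Zalas
\cite{CRZ20}. For linear regularity the latter authors assume that $\im A$ is
closed and that $d(y,\im A\cap Q)\le\kappa\,d(y,Q)$ for $y\in\im A$ in a ball.
These assumptions give the error bound
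\begin{equation}\label{e-K}
\|A\|\,d(x,F)\le K\,d(Ax,Q)
\end{equation}
on the corresponding ball of $\cH_1$, with $K=\kappa\|A\|/|A|$, where
$|A|:=\inf\{\|Ax\|:x\perp\ker A,\ \|x\|=1\}$. We regard any $K\ge1$ satisfying
(\ref{e-K}) as a \textit{condition number} of the problem. If $T$ has modulus
$\delta$, then the estimates of \cite{CRZ20}, collected in
\cite[Theorem 2.12]{CGRZ19}, give $V_\tau$ the modulus
$\frac{1+\alpha}{2}(\delta/K)^2$. On the scale (\ref{e-defect}), a defect $\omega$
becomes $K^4(1+\omega)^2-1$. We shall see that for $V_\tau$ the right order of one
plus the defect is $K^2(1+\omega)$, and that its orbits can be correspondingly
slow. To do better we need a different operator.

Throughout, $\theta_j:=2/(j+1)$ and $S_j:=j(j+1)/2$, so that $\theta_j=j/S_j$ and
$1-\theta_j=S_{j-1}/S_j$ for $j\ge1$.

\begin{definition}\rm
Let $n\ge1$ and $y\in\cH_2$. Put $q_0:=y$ and, for $j=1,\dots,n$,
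\[
p_j:=\theta_jy+(1-\theta_j)q_{j-1},\qquad
q_j:=P_{H(y,q_{j-1})\cap H(p_j,Gp_j)}\,y .
\]
The operator $G^{[n]}y:=q_n$ is called the $n$-th \textit{refinement} of $G$.
\end{definition}

\begin{definition}\label{d-V}\rm
Let $m,n\ge1$ and $x\in\cH_1$. Put $x_0:=v_0:=x$, $b_0:=0$, and set a counter $j$
to $1$. For $k=1,\dots,m$, \textit{step} $k$ computes, with $\theta:=\theta_j$,
\begin{align*}
w_k&:=(1-\theta)v_{k-1}+\theta x_{k-1},\\
x_k&:=P_{H(x,x_{k-1})\cap A^{-1}(H(Aw_k,\,G^{[n]}Aw_k))}\,x,\\
v_k&:=(1-\theta)v_{k-1}+\theta x_k,\\
b_k&:=\big((1-\theta)^2b_{k-1}^2+\theta^2\|Ax_k-Ax_{k-1}\|^2\big)^{1/2}.
\end{align*}
The step is \textit{successful} if
\begin{equation}\label{e-test}
r_k:=\|G^{[n]}Aw_k-Aw_k\|\le2b_k .
\end{equation}
After a successful step $j$ is increased by $1$, and after an unsuccessful one it
is reset to $1$. We put
\[
W_{m,n}x:=x_m,\qquad V_{m,n}:=\Id+\lambda(W_{m,n}-\Id),
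\]
and call $V_{m,n}$ an \textit{accelerated Landweber-type operator}.
\end{definition}

Proposition \ref{p-Hau} with $C=Q$ shows that $G^{[n]}$ is well defined and that
$Q\subseteq H(y,G^{[n]}y)$. Hence the proposition also applies to the points
$x_k$, with $C=F$. We have $G^{[1]}=G$, and $W_{1,1}x$ is the projection of $x$
onto the set $\{u:\langle A^*(GAx-Ax),u-x\rangle\ge\|GAx-Ax\|^2\}$. Therefore
\[
V_{1,1}=V_\tau .
\]

Each projection above is onto an intersection of at most two half-spaces and has a
closed form. The vector $Aw_k$ is a linear combination of $Av_{k-1}$ and
$Ax_{k-1}$, the vector $Av_k$ is updated in the same way, and the last test does
not affect $x_m$. So one value of $V_{m,n}$ costs $m$ products with $A$, $m$
products with $A^*$ and $mn$ values of $T$, and it needs the storage of a fixed
number of vectors. The only constant of the problem that is used is $\alpha$.

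\section{Properties of an accelerated Landweber-type operator}

We first show that refinement divides the defect by $n$, up to a factor $4$. For
Haugazeau's method, which corresponds to $p_j=q_{j-1}$, a rate $O(1/n)$ under
linear regularity is known \cite{Pang15}. Moving $p_j$ towards $y$ gives a bound
proportional to $\omega$.

\begin{proposition}\label{p-ref}
The operator $G^{[n]}$ is a cutter with $\Fix G^{[n]}=Q$, and
$\|G^{[n]}y-y\|\ge\|Gy-y\|$ for all $y$. If $G$ has defect at most $\omega$ on a
ball centered in $Q$, then $G^{[n]}$ has defect at most $4\omega/n$ on this ball.
\end{proposition}

\begin{proof}
By (\ref{e-Hau1}), $\rho_j:=\|q_j-y\|$ is nondecreasing, and $q_1=Gy$. By
(\ref{e-Hau2}), $q_n=y$ for $y\in Q$. Together with $Q\subseteq H(y,q_n)$, this
proves the first assertion.

Let $y$ lie in the ball. By (\ref{e-Hau2}), so do all $q_j$ and $p_j$. Write
$d:=d(y,Q)$, $\theta:=\theta_j$ and $r:=\|Gp_j-p_j\|$. Since
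$q_j\in H(y,q_{j-1})$, we have $\langle q_j-y,q_{j-1}-y\rangle\ge\rho_{j-1}^2$.
Since $q_j\in H(p_j,Gp_j)$ and $p_j-y=(1-\theta)(q_{j-1}-y)$, it follows that
\[
r^2\le\|q_j-p_j\|^2\le\rho_j^2-(1-\theta^2)\rho_{j-1}^2 .
\]
Further, $d\le\|y-p_j\|+d(p_j,Q)\le(1-\theta)\rho_{j-1}+\sqrt{1+\omega}\,r$. The
Cauchy--Schwarz inequality gives
\[
d^2\le(1+\omega\theta)\Big((1-\theta)\rho_{j-1}^2+\frac{r^2}{\theta}\Big)
\le\frac{1+\omega\theta}{\theta}\big(\rho_j^2-(1-\theta)\rho_{j-1}^2\big),
\]
that is, $S_j\rho_j^2-S_{j-1}\rho_{j-1}^2\ge jd^2/(1+\omega\theta_j)$. We sum over
$j$ and apply Jensen's inequality. As $\sum_{j=1}^nj\theta_j/S_n\le2n/S_n\le4/n$,
we obtain
\[
\rho_n^2\ge\sum_{j=1}^n\frac{j}{S_n}\cdot\frac{d^2}{1+\omega\theta_j}
\ge\frac{d^2}{1+4\omega/n},
\]
as required.
\end{proof}

Next we describe one step of Definition \ref{d-V} in terms of the convex function
$f(u):=d(Au,Q)$.

\begin{proposition}\label{p-step}
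In step $k$ put $\varphi:=(1-\theta)f(v_{k-1})$ and $h:=\theta A(x_k-x_{k-1})$.
Then
\begin{equation}\label{e-step1}
r_k\le\varphi+\|h\|.
\end{equation}
If $f(w_k)^2\le(1+\hat\omega)r_k^2$ for some $\hat\omega\ge0$, then also
\begin{equation}\label{e-step2}
f(v_k)^2\le\varphi^2+\big(\sqrt{\hat\omega}\,r_k+\|h\|\big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $y:=Aw_k$, $q:=G^{[n]}y$, $g:=y-q$ and $r:=r_k=\|g\|$. Then $Av_k=y+h$, and so
\[
g+h=(1-\theta)(Av_{k-1}-q)+\theta(Ax_k-q).
\]
Both $Ax_k$ and $P_QAv_{k-1}$ belong to $H(y,q)$. Hence
$\langle g,Ax_k-q\rangle\le0$ and
$\langle g,Av_{k-1}-q\rangle\le\langle g,Av_{k-1}-P_QAv_{k-1}\rangle\le
rf(v_{k-1})$. Consequently,
\begin{equation}\label{e-gh}
r^2+\langle g,h\rangle\le r\varphi,
\end{equation}
which yields (\ref{e-step1}). Now let $e:=q-P_Qy$. By assumption
$\|g+e\|^2\le(1+\hat\omega)r^2$, and $\|e\|\le\sqrt{\hat\omega}\,r$ by
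(\ref{e-near}). Using (\ref{e-gh}), we get
\begin{align*}
f(v_k)^2\le\|g+e+h\|^2
&\le(1+\hat\omega)r^2+2(r\varphi-r^2)+2\sqrt{\hat\omega}\,r\|h\|+\|h\|^2\\
&=2r\varphi-r^2+\big(\sqrt{\hat\omega}\,r+\|h\|\big)^2 .
\end{align*}
Since $2r\varphi-r^2\le\varphi^2$, this proves (\ref{e-step2}).
\end{proof}

The following theorem is our main result. For $m=n=1$ its parts (i)--(iv) contain
\cite[Theorem 8]{Ceg16}. Part (v) requires neither a closed image of $A$ nor the
error bound (\ref{e-K}).

\begin{theorem}\label{t-main}
Let $A:\cH_1\to\cH_2$ be a nonzero bounded linear operator, let $T:\cH_2\to\cH_2$
be $\alpha$-SQNE, $\alpha\ge0$, with $\im A\cap\Fix T\ne\emptyset$, and let
$m,n\ge1$. Then:
\begin{enumerate}
\item[\rm(i)] $\Fix V_{m,n}=F$, and $\|V_{m,n}x-x\|\ge\|TAx-Ax\|/\|A\|$ for all
$x$;
\item[\rm(ii)] $V_{m,n}$ is $\alpha$-SQNE, that is, $W_{m,n}$ is a cutter;
\item[\rm(iii)] $V_{m,n}$ is asymptotically regular whenever $\alpha>0$;
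\item[\rm(iv)] the DC principle for $T$ implies the DC principle for $V_{m,n}$. It
also implies that $\|W_{m,n}x-P_Fx\|\to0$ as $m\to\infty$, for all $x$ and $n$.
\end{enumerate}
Let, in addition, $z\in F$ and $R\in(0,\infty]$, suppose that $G$ has defect at
most $\omega$ on $\BB(Az,\|A\|R)$, and put
\begin{equation}\label{e-eps}
\varepsilon:=131\Big(\frac1{m^2}+\frac{40\,\omega}{mn}\Big).
\end{equation}
Then:
\begin{enumerate}
\item[\rm(v)] for each $x\in\BB(z,R)$, an explicit convex combination $u$ of
$x_0,\dots,x_{m-1}$ satisfies
\[
d(Au,Q)^2\le\varepsilon\|A\|^2\big(\|W_{m,n}x-x\|^2-\|u-x\|^2\big)
\le\varepsilon\|A\|^2d(x,F)^2;
\]
\item[\rm(vi)] if {\rm(\ref{e-K})} holds on $\BB(z,R)$, then $W_{m,n}$ has defect
at most $K^2\varepsilon$ on $\BB(z,R)$. Equivalently, $V_{m,n}$ is linearly
regular there with modulus $\lambda(1+K^2\varepsilon)^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
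Put $\rho_k:=\|x_k-x\|$. By Proposition \ref{p-Hau}, the numbers $\rho_k$ are
nondecreasing and
\begin{equation}\label{e-sum}
F\subseteq H(x,x_k),\qquad
\sum_{i=1}^k\|x_i-x_{i-1}\|^2\le\rho_k^2\le d(x,F)^2 .
\end{equation}
We divide the steps into \textit{runs}, starting a new run whenever the counter
equals $1$. When a single run is considered, we shift the indices so that its
steps are numbered $j=1,2,\dots$. Then $x_0$ is the point at which the run starts,
while $x$ keeps its meaning. With $\eta_j:=j\|A(x_j-x_{j-1})\|$, Definition
\ref{d-V} gives, within a run,
\begin{equation}\label{e-run}
S_jw_j=\sum_{i=1}^{j-1}ix_i+jx_{j-1},\qquad
\beta_j:=S_jb_j=\Big(\sum_{i=1}^j\eta_i^2\Big)^{1/2}.
\end{equation}
The first step of a run has $\theta=1$. Thus
$r_1\le\|A(x_1-x_0)\|=b_1$ by (\ref{e-step1}), and this step is always successful.

(i), (ii) In the very first step $w_1=x$ and $Ax_1\in H(Ax,G^{[n]}Ax)$. By
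Proposition \ref{p-ref},
\[
\|A\|\rho_m\ge\|Ax_1-Ax\|\ge\|G^{[n]}Ax-Ax\|\ge\|GAx-Ax\| .
\]
Multiplied by $\lambda$, this is the inequality in (i). It shows that
$\Fix V_{m,n}\subseteq F$. The opposite inclusion and (ii) follow from
(\ref{e-sum}).

(iii) By (ii), an orbit $x^k:=V_{m,n}^kx$ satisfies
$\alpha\sum_k\|x^{k+1}-x^k\|^2\le d(x,F)^2$.

(iv) If $x^k\rightharpoonup x$ and $V_{m,n}x^k-x^k\to0$, then
$Ax^k\rightharpoonup Ax$ and, by (i), $TAx^k-Ax^k\to0$. Hence $x\in F$.

Now fix $x$ and continue the steps of Definition \ref{d-V} indefinitely. If there
are infinitely many runs, then $r_k\le\|A\|\,\|x_k-x_{k-1}\|\to0$ along their
first steps. Otherwise the last run is infinite and all its steps are successful.
In this run $r_j\le2b_j\le2\theta_j\|A\|d(x,F)\to0$, by (\ref{e-sum}) and
(\ref{e-run}). In both cases Proposition \ref{p-ref} shows that
$TAw_k-Aw_k\to0$ along a subsequence. All $w_k$ lie in $\BB(x,\rho)$, where
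$\rho:=\lim_k\rho_k$. A weak cluster point of the subsequence therefore belongs to
$F\cap\BB(x,\rho)$. So $\rho=d(x,F)$, and (\ref{e-Hau2}) gives
$\|x_m-P_Fx\|^2\le\rho^2-\rho_m^2\to0$.

(v) Put $\hat\omega:=4\omega/n$. By (\ref{e-Hau2}), all $x_k$ and their convex
combinations lie in $\BB(z,R)$. Hence Proposition \ref{p-ref} gives
\begin{equation}\label{e-fw}
f(w_k)\le\sqrt{1+\hat\omega}\,r_k
\end{equation}
in every step. The argument has four parts.

\textit{The length of a run.} Consider a run with $l\ge1$ successful steps. Put
$D_j:=S_jf(v_j)$ and $\zeta_j:=S_jr_j$. Then $D_0=0$, and Proposition \ref{p-step}
reads
\[
\zeta_j\le D_{j-1}+\eta_j,\qquad
D_j^2\le D_{j-1}^2+\big(\sqrt{\hat\omega}\,\zeta_j+\eta_j\big)^2 .
\]
For $j\le l$ we have $\zeta_j\le2\beta_j\le2\beta_l$ by (\ref{e-test}). Summation
and Minkowski's inequality give $D_l\le(1+2\sqrt{\hat\omega l})\beta_l$. If the
run ends with an unsuccessful step $l+1$, then
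\[
2\beta_{l+1}<\zeta_{l+1}\le(1+2\sqrt{\hat\omega l})\beta_l+\eta_{l+1}
\le\big((1+2\sqrt{\hat\omega l})^2+1\big)^{1/2}\beta_{l+1}.
\]
For such a run we conclude that
\begin{equation}\label{e-long}
\hat\omega l>\frac{(\sqrt3-1)^2}{4}>\frac18 .
\end{equation}

\textit{The gain in a run.} For any run with $l$ successful steps put
$c:=S_l+\frac13$ and $\bar u:=(S_lw_l+\frac13x_0)/c$. By (\ref{e-run}),
$\bar u=c^{-1}\sum_{i=0}^{l-1}c_ix_i$, where $\sum_ic_i=c$ and $c_i\ge(2i+1)/3$.
Define $\sigma\ge0$ by $\sigma^2:=c^{-1}\sum_ic_i\rho_i^2$. Then
$\|\bar u-x\|\le\sigma$ and $\rho_0\le\sigma\le\rho_l$. Since $x_0=w_1$ and
$\zeta_1\le\beta_1$, convexity and (\ref{e-fw}) give
\[
cf(\bar u)\le\sqrt{1+\hat\omega}\,\big(\zeta_l+\tfrac13\zeta_1\big)
\le\tfrac73\sqrt{1+\hat\omega}\,\beta_l .
\]
By (\ref{e-Hau1}),
\[
\frac{\beta_l^2}{\|A\|^2}\le\sum_{j=1}^lj^2(\rho_j^2-\rho_{j-1}^2)
=\sum_{i=0}^{l-1}(2i+1)(\rho_l^2-\rho_i^2)\le3c(\rho_l^2-\sigma^2).
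\]
Consequently,
\begin{equation}\label{e-gain}
S_lf(\bar u)^2\le L(\rho_l^2-\sigma^2),\qquad\text{where }
L:=\tfrac{49}{3}(1+\hat\omega)\|A\|^2 .
\end{equation}

\textit{Combining the runs.} Let the $m$ steps form $p$ runs, and denote by $u_i$,
$\sigma_i$, $s_i$ the values of $\bar u$, $\sigma$, $S_l$ in the $i$-th run. Put
$\sigma_{p+1}:=\|W_{m,n}x-x\|$. The distances to $x$ are nondecreasing, so the
number $\rho_l$ of the $i$-th run is at most $\sigma_{i+1}$. Thus (\ref{e-gain})
gives $s_if(u_i)^2\le L(\sigma_{i+1}^2-\sigma_i^2)$. Let $t_0:=0$,
$t_i:=s_1+\dots+s_i$, $t:=t_p$, and
\[
u:=\sum_{i=1}^p\gamma_iu_i,\qquad
\gamma_i:=\frac{t_i^2-t_{i-1}^2}{t^2}\le\frac{2t_is_i}{t^2}.
\]
The coefficients of $u$ depend only on the outcomes of the tests (\ref{e-test}).
Convexity, the Cauchy--Schwarz inequality and summation by parts yield
\begin{align}
f(u)^2&\le\frac4{t^4}\Big(\sum_it_is_if(u_i)\Big)^2
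\le\frac4{t^3}\sum_it_i^2s_if(u_i)^2
\le\frac{4L}{t^3}\sum_it_i^2(\sigma_{i+1}^2-\sigma_i^2)\nonumber\\
&=\frac{4L}{t}\sum_i\gamma_i(\sigma_{p+1}^2-\sigma_i^2)
\le\frac{4L}{t}\big(\|W_{m,n}x-x\|^2-\|u-x\|^2\big).\label{e-comb}
\end{align}

\textit{A lower bound for $t$.} Let $\mu:=\min\{1,8\hat\omega\}$. Write
$m=m'+m''$ and $t=t'+t''$, where $m'$ and $t'$ are the contributions of the runs
that end with an unsuccessful step. By (\ref{e-long}), such a run has $\mu l\ge1$,
so its length satisfies $l+1\le2\mu S_l$. Hence $m'\le2\mu t'$ and
$(m')^2\le2\mu mt'$. There is at most one other run, and $t''=S_{m''}$. Therefore
\[
m\le\sqrt{2\mu mt'}+\sqrt{2t''}\le\sqrt{2t(1+\mu m)} .
\]
Since $(1+\hat\omega)\mu\le9\hat\omega$, we have
$(1+\hat\omega)(1+\mu m)\le1+10\hat\omega m$. It follows that
\[
\frac{4L}{t}\le\frac{392}{3}\,\|A\|^2\,\frac{1+10\hat\omega m}{m^2}
\le\varepsilon\|A\|^2 .
\]
Together with (\ref{e-comb}) and (\ref{e-sum}), this proves (v).

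(vi) Let $u\in\BB(z,R)$ be as in (v), and put $a:=\|u-x\|$ and
$\rho:=\|W_{m,n}x-x\|$. By (\ref{e-K}) and the Cauchy--Schwarz inequality,
\[
d(x,F)\le a+d(u,F)\le a+K\sqrt\varepsilon\,\sqrt{\rho^2-a^2}
\le\sqrt{1+K^2\varepsilon}\;\rho ,
\]
which is the assertion.
\end{proof}

For $m=n=1$, part (i) and (\ref{e-K}) already give $V_\tau$ the modulus
$\delta/K$ in place of $\frac{1+\alpha}{2}(\delta/K)^2$. The orbits of $W_{1,1}$
thus halve the distance to $F$ within $O(K^2(1+\omega))$ iterations, and Example
\ref{x-sharp} below shows that this order is attained. Larger $m$ and $n$ reduce
the number of products to $O(K)$, whatever the defect of $G$.

\begin{corollary}\label{c-lin}
Under the assumptions of Theorem {\rm\ref{t-main}(vi)}, every orbit
$x^k:=W_{m,n}^kx$ with $x\in\BB(z,R)$ converges to a point $x^*\in F$, and
\[
\|x^k-x^*\|\le2\Big(\frac{K^2\varepsilon}{1+K^2\varepsilon}\Big)^{k/2}d(x,F).
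\]
For $m=\lceil29K\rceil$ and $n=\max\{1,\lceil40\omega m\rceil\}$, each iteration
at least halves the distance to $F$. It then costs $O(K)$ products with $A$ and
$A^*$ and $O(K+\omega K^2)$ values of $T$.
\end{corollary}

\begin{proof}
The distance from $x^k$ to any point of $F$ is nonincreasing. So the orbit stays
in $\BB(z,R)$, and $\|x^i-x^k\|\le2d(x^k,F)$ for $i\ge k$. By (\ref{e-near}),
$d(x^{k+1},F)^2\le\frac{K^2\varepsilon}{1+K^2\varepsilon}d(x^k,F)^2$. This proves
the first assertion. For the stated $m$ and $n$ we have
$K^2\varepsilon\le262K^2/m^2\le1/3$.
\end{proof}

The usual product space device extends these results to the split common fixed
point problem.

\begin{corollary}
Let $U:\cH_1\to\cH_1$ be a cutter with $\Gamma:=\Fix U\cap F\ne\emptyset$. Let
$\widetilde W_{m,n}$ be the operator of Definition {\rm\ref{d-V}} for
$\widetilde Ax:=(x,Ax)$ and $\widetilde G(x,y):=(Ux,Gy)$. Then
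$\widetilde W_{m,n}$ is a cutter with fixed point set $\Gamma$, and:
\begin{enumerate}
\item[\rm(i)] if $U$ and $T$ satisfy the DC principle, then every orbit of
$\widetilde W_{m,n}$ converges weakly to a point of $\Gamma$;
\item[\rm(ii)] if $z\in\Gamma$, if $U$ and $G$ have defect at most $\omega$ on the
balls of radius $\|\widetilde A\|R$ about $z$ and $Az$, respectively, and if
\[
d(x,\Gamma)^2\le\kappa^2\big(d(x,\Fix U)^2+d(Ax,Q)^2\big)\quad\text{on }\BB(z,R),
\]
then Corollary {\rm\ref{c-lin}} holds for $\widetilde W_{m,n}$ and $\Gamma$, with
$K=\max\{1,\kappa\|\widetilde A\|\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The operator $\widetilde G$ is a cutter with
$\widetilde A^{-1}(\Fix\widetilde G)=\Gamma$. It inherits the DC principle and
inequality (\ref{e-defect}) from its components. This gives the first assertion
and (ii). In case (i), Theorem \ref{t-main}(ii)--(iv) shows that an orbit is
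Fej\'er monotone with respect to $\Gamma$ and has all its weak cluster points in
$\Gamma$. Such a sequence converges weakly \cite[Theorem 2.16]{BB96}.
\end{proof}

\begin{remark}\rm
Several ingredients of Definition \ref{d-V} are borrowed. The averages $w_k$ and
$v_k$ are those of Nesterov's method \cite{Nes04}. Their combination with
projections of a fixed center onto half-spaces is the accelerated prox-level
scheme of Lan \cite{Lan15} and of Chen \textit{et al.} \cite{CLOZ14}; see also
Deng, Lan and Lin \cite{DLL24}. For $T=P_Q$ the function $f^2$ is smooth, and the
rate $d(Au,Q)=O(1/m)$ is known from these works. A general operator $T$ supplies
neither values nor gradients of $f^2$. It is also known that oracle errors
accumulate in accelerated methods \cite{DGN14}. Intermediate rates under relative
gradient errors are studied in \cite{KGA23,VTG26}, and adaptive restarts in
\cite{OC15}. Separate counts for two oracles are the subject of Lan's gradient
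sliding \cite{Lan16}, of which Wu \textit{et al.} \cite{WOZL26} gave a
parameter-free version. These papers deal with the minimization of functions.
The points added here are the test (\ref{e-test}), which adapts to an unknown
defect of any size, the fact that the result is again an $\alpha$-SQNE operator
with the properties established in \cite{Ceg16}, and the estimate
$K^2\varepsilon$ with the matching lower bound below. We have not tried to
optimize the numerical constants in (\ref{e-eps}).
\end{remark}

To state the optimality of Theorem \ref{t-main}(vi) we have to specify the
competing constructions.

\begin{definition}\rm
Let $\cH_1=\cH_2=\ell^2\times\mathbb R$. The class $\mathcal P(K,\omega)$ consists
of all pairs $(A,G)$ in which $A$ is a nonzero bounded linear operator, $G$ is a
cutter of defect at most $\omega$ on $\cH_2$, the set $F=A^{-1}(\Fix G)$ is
nonempty, and (\ref{e-K}) holds on $\cH_1$. A \textit{rule of cost} $(m,N)$ is a
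deterministic procedure which computes a point $Wx$ from $x$, and which has access
to $(A,G)$ only through at most $2m$ products with $A$ or $A^*$ and at most $N$
values of $G$. The arguments of these calls and the output may depend in any way
on $x$, $K$, $\omega$ and the earlier answers.
\end{definition}

\begin{theorem}\label{t-low}
Let $K\ge\sqrt2$, $\omega\ge0$, $m,N\ge1$, and let $W$ be a rule of cost $(m,N)$.
\begin{enumerate}
\item[\rm(i)] Suppose that, for every pair in $\mathcal P(K,\omega)$, $W$ is a
cutter with $\Fix W=F$ and with defect at most $\Omega$ on $\cH_1$. Then
\[
\Omega\ge K^2\max\Big\{\frac1{8(2m+1)^2},\frac\omega N\Big\}
\ge\frac{K^2}{73}\Big(\frac1{m^2}+\frac\omega N\Big).
\]
\item[\rm(ii)] Suppose only that $d(Wx,F)\le\frac12d(x,F)$ for all $x$ and all
pairs in $\mathcal P(K,\omega)$. Then $2m\ge\frac34\lfloor K/2\rfloor$ and
$N\ge\frac34\lfloor\omega(K^2-1)\rfloor$.
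\end{enumerate}
\end{theorem}

\begin{proof}
We use the technique of resisting oracles (cf.\ \cite{Nem92,Nes04,OX21}). Take
$x=0$. We may assume that the rule makes all the calls allowed. If two pairs with
solution sets $F$ and $F'$ lead to the same output, then in case (i) we have
$\|W0\|\le d(0,F)$, and therefore
\begin{equation}\label{e-two}
d(0,F')^2\le(1+\Omega)\,d(0,F)^2 .
\end{equation}

\textit{Values of $G$.} We may assume that $\omega>0$. Put $c:=\omega^{-1/2}$. For
an orthonormal sequence $(e_i)$ in $\ell^2$ let
\[
Q_M:=\{(y,t):\langle e_i,y\rangle+ct\ge1,\ i=1,\dots,M\}.
\]
Let $G_M$ be the identity on $Q_M$. At any other point let $G_M$ be the projection
onto the half-space with the largest violation $\nu=1-\langle e_i,y\rangle-ct$,
taking the smallest $i$ in case of a tie. This cutter moves the point by
$\nu/\sqrt{1+c^2}$, and $(y,t+\nu/c)\in Q_M$. So its defect is at most
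$c^{-2}=\omega$.

Fix $A$. When the rule asks for the $j$-th value of $G$, at $(y_j,t_j)$, choose a
unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1},y_1,\dots,y_j$, and answer
$G_j(y_j,t_j)$. At the end, choose $e_{N+1},e_{N+2},\dots$ orthogonal to all $y_j$
and to the first component of $W0$. At $(y_j,t_j)$ all constraints with $i\ge j$
have the same violation. Hence the answers agree with every $G_M$, $M\ge N$.

For (i) take $A(y,t):=(y,t/K)$. Since $\|A\|=1$ and $\|A^{-1}\|=K$, inequality
(\ref{e-K}) holds. The projection of $0$ onto the half-space obtained by averaging
the $M$ constraints of $A^{-1}(Q_M)$ satisfies each of them. Therefore
\[
d\big(0,A^{-1}(Q_M)\big)^2=\Big(\frac1M+\frac1{\omega K^2}\Big)^{-1}.
\]
Applying (\ref{e-two}) to $G_N$ and $G_M$ and letting $M\to\infty$, we get
$\Omega\ge\omega K^2/N$.

For (ii) take $A(y,t):=(y,0)$ and $M:=\lfloor\omega(K^2-1)\rfloor$, and assume that
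$M>N$. The distance $d((y,t),F)$ is the Euclidean norm of the vector with entries
$(1-\langle e_i,y\rangle)_+$, $i\le M$. For any $(y',t')\in Q_M$ this norm is at
most $\|y'-y\|+c\sqrt M|t'|\le K\|(y',t')-(y,0)\|$. So (\ref{e-K}) holds. Now
$d(0,F)^2=M$ and $d(W0,F)^2\ge M-N$, whence $N\ge\frac34M$.

\textit{Products.} Fix $M>2m$, a unit vector $e_1\in\ell^2$, a number
$\mu\in[0,1]$ and a nonempty closed convex set $Q$, and let $G:=P_Q$. For
orthonormal systems $e_1,\dots,e_M$ and $e'_1,\dots,e'_M$ put
\[
E_0y:=\frac12\sum_{i=1}^{M-1}\langle e'_i,y\rangle(e_i-e_{i+1}),\qquad
E_1y:=E_0y+\frac12\langle e'_M,y\rangle e_M,
\]
and $A_s(y,t):=(E_sy,\mu t)$ for $s=0,1$. Then $\|A_s\|\le1$. When the rule asks
for the $j$-th product, at $(y_j,t_j)$, extend the two systems by vectors $e_{j+1}$
and $e'_j$ orthogonal to $y_1,\dots,y_j$. At the end, choose the remaining vectors
orthogonal to all $y_j$ and to the first component of $W0$. Then $E_sy_j$ and
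$E_s^*y_j$ involve only the terms with $i\le j$. They are thus determined at the
time of the call and do not depend on $s$. So $A_0$ and $A_1$ lead to the same
output.

For (i) take $M:=2m+1$, $\kappa:=K/\sqrt2$, $\mu:=1/\kappa$,
$h:=4M^{3/2}/\kappa^2$ and $Q:=\{\psi\le0\}$, where
$\psi(y,t):=\|y-e_1\|+h-t$. Put $F_s:=A_s^{-1}(Q)$. Any point $v$ is moved into
$F_s$ by adding $\kappa\psi(A_sv)_+$ to its last coordinate. As $\psi$ is
$\sqrt2$-Lipschitz, (\ref{e-K}) holds for both operators. The point
$(2\sum_ie'_i,\kappa h)$ lies in $F_1$, so $d(0,F_1)^2\le4M+\kappa^2h^2$. The image
of $E_0$ is orthogonal to $\sum_ie_i$. Hence $\|E_0y-e_1\|\ge M^{-1/2}$ for all
$y$, and $d(0,F_0)\ge\kappa(h+M^{-1/2})$. By (\ref{e-two}),
\[
1+\Omega\ge\frac{\kappa^2(h+M^{-1/2})^2}{4M+\kappa^2h^2}
=1+\frac{\kappa^2}{4M^2}=1+\frac{K^2}{8(2m+1)^2}.
\]
The last inequality in (i) follows from $8(2m+1)^2\le72m^2$.

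For (ii) take $M:=\lfloor K/2\rfloor$, and assume that $M>2m$. Let $\mu:=0$,
$A:=A_1$ and $Q:=\{(e_1,0)\}$. With $\xi_0:=0$ and
$\xi_i:=\langle e'_i,y\rangle-2$ we have
$E_1y-e_1=\frac12\sum_{i=1}^M(\xi_i-\xi_{i-1})e_i$. Thus
$d((y,t),F)^2=\sum_i\xi_i^2\le4M^2\|E_1y-e_1\|^2$, and (\ref{e-K}) holds. Now
$d(0,F)^2=4M$ and $d(W0,F)^2\ge4(M-2m)$, whence $2m\ge\frac34M$.
\end{proof}

The operator $W_{m,n}$ is a rule of cost $(m,mn)$. By Theorems \ref{t-main} and
\ref{t-low}, the least defect attainable at this cost is therefore of order
$K^2(1/m^2+\omega/(mn))$, uniformly in $K\ge\sqrt2$, $\omega\ge0$, $m$ and $n$.

For the original operator $V_\tau$ and a surjective $A$ we can also determine the
exact constant. The proof rests on a Kantorovich-type inequality for two vectors
(cf.\ \cite{BH60}).

\begin{proposition}\label{p-exact}
Let $A$ be surjective, let $t:=\ln(\|A\|/|A|)$, and let $G$ have defect at most
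$\sinh^2s$ on a set $D$, where $s\ge0$. Then $W_{1,1}$ has defect at most
$\sinh^2(s+t)$ on $A^{-1}(D)$.
\end{proposition}

\begin{proof}
Let $x\in A^{-1}(D)\setminus F$. Write $GAx-Ax=r\nu$ and $P_QAx-Ax=\rho e$, where
$r,\rho>0$ and $\nu,e$ are unit vectors. Then $\rho\le r\cosh s$ and, since $G$ is
a cutter, $\langle\nu,e\rangle\ge r/\rho\ge1/\cosh s$. Hence
$\|\nu-e\|\,\|\nu+e\|\le2\tanh s$. The spectrum of $J:=AA^*/(\|A\|\,|A|)$ lies in
$[\exp(-t),\exp t]$. So $J+J^{-1}\le2\cosh t\,\Id$ and
$\|J-\cosh t\,\Id\|\le\sinh t$. Therefore
\begin{align*}
\langle\nu,J\nu\rangle+\langle e,J^{-1}e\rangle
&\le2\cosh t+\langle\nu-e,(J-\cosh t\,\Id)(\nu+e)\rangle\\
&\le2(\cosh t+\sinh t\tanh s).
\end{align*}
We have $\|W_{1,1}x-x\|=r/\|A^*\nu\|$ and $x+\rho A^*(AA^*)^{-1}e\in F$. By the
inequality of arithmetic and geometric means,
\[
\frac{d(x,F)}{\|W_{1,1}x-x\|}
\le\frac\rho r\sqrt{\langle\nu,J\nu\rangle\langle e,J^{-1}e\rangle}
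\le\cosh s\cosh t+\sinh s\sinh t ,
\]
and the right-hand side equals $\cosh(s+t)$.
\end{proof}

\section{Examples}

\begin{example}\label{x-sharp}\rm
Let $\cH_1=\cH_2=\mathbb R^2$, $s,t\ge0$ and
$\Lambda_s:=\operatorname{diag}(1,\exp s)$. Let $T=G$ map $y$ to its projection
onto $\{q:\langle\Lambda_s^2y,q\rangle\le0\}$. This is the operator $W_{1,1}$ for
the pair $(\Lambda_s,P_{\{0\}})$. By Proposition \ref{p-exact}, it is a cutter of
defect at most $\omega=\sinh^2s$, with $Q=\{0\}$. Take $A:=\Lambda_t$, so that
$K=\exp t$. Then $V_\tau x=W_{1,1}x$ is the projection of $x$ onto
$\{u:\langle\Lambda_{s+t}^2x,u\rangle\le0\}$. For $x=(\chi,\pm1)$, where
$\chi:=\exp(s+t)$, we find
\[
V_\tau x=\tanh(s+t)\,(\chi,\mp1),\qquad
\|V_\tau x-x\|=\frac{d(x,F)}{\cosh(s+t)} .
\]
Thus Proposition \ref{p-exact} is sharp for all $s$ and $t$. Moreover,
$\cosh^2(s+t)\ge K^2(1+\omega)/4$, so the orbit of $x$ under $V_\tau$ needs a
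number of iterations of order $K^2(1+\omega)$ to halve its distance to $F$.
\end{example}

\begin{example}\rm
Consider a consistent finite system of linear inequalities $Ax\le b$, with
$Q:=\{y:y\le b\}$ and $T:=P_Q$. Then $\omega=0$ and we can take $n=1$. By
(\ref{e-long}), all steps are successful. Inequality (\ref{e-K}) holds on the
whole space with $K=\kappa\|A\|$, where $\kappa$ is a Hoffman constant of the
system. Hence $V_{m,1}$ is a cutter and, by (\ref{e-near}),
\[
\|V_{m,1}x-P_Fx\|\le\frac{12K}{m}\,d(x,F)\quad\text{for all }x .
\]
\end{example}

\begin{example}\rm
Let $Q:=Q_1\cap\dots\cap Q_p$, where the sets $Q_i\subseteq\cH_2$ are closed and
convex and $d(y,Q)\le\kappa\max_id(y,Q_i)$ for some $\kappa\ge1$ and all $y$. Let
$Ty$ be the projection of $y$ onto a most remote set $Q_i$. This cutter is
discontinuous in general, and its defect is at most $\kappa^2-1$. Let $A$ be any
nonzero bounded linear operator with $\im A\cap Q\ne\emptyset$, for instance a
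compact one of infinite rank. Theorem \ref{t-main}(v) gives
\[
d(Au,Q)^2\le131\Big(\frac1{m^2}+\frac{40(\kappa^2-1)}{mn}\Big)\|A\|^2d(x,F)^2 .
\]
For $n\ge\kappa^2m$ the bound is of the same order in the number of products as it
would be if $P_Q$ itself were available.
\end{example}

\begin{thebibliography}{99}
\small

\bibitem{BH60} F. L. Bauer and A. S. Householder, Some inequalities involving the
Euclidean condition of a matrix, \textit{Numer. Math.} 2 (1960), 308--311.

\bibitem{BB96} H. H. Bauschke and J. M. Borwein, On projection algorithms for
solving convex feasibility problems, \textit{SIAM Review} 38 (1996), 367--426.

\bibitem{BC01} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence
principle for Fej\'er-monotone methods in Hilbert spaces, \textit{Math. Oper.
Res.} 26 (2001), 248--264.

\bibitem{Byr02} C. Byrne, Iterative oblique projection onto convex sets and the
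split feasibility problem, \textit{Inverse Problems} 18 (2002), 441--453.

\bibitem{Ceg12} A. Cegielski, \textit{Iterative Methods for Fixed Point Problems
in Hilbert Spaces}, Lecture Notes in Math. 2057, Springer, 2012.

\bibitem{Ceg16} A. Cegielski, Landweber-type operator and its properties,
\textit{Contemp. Math.} 658 (2016), 139--148; numbering as in arXiv:1411.1904.

\bibitem{CM16} A. Cegielski and F. Al-Musallam, Strong convergence of a hybrid
steepest descent method for the split common fixed point problem,
\textit{Optimization} 65 (2016), 1463--1476.

\bibitem{CGRZ19} A. Cegielski, A. Gibali, S. Reich and R. Zalas, Outer
approximation methods for solving variational inequalities defined over the
solution set of a split convex feasibility problem, arXiv:1908.07398.

\bibitem{CRZ20} A. Cegielski, S. Reich and R. Zalas, Weak, strong and linear
convergence of the CQ-method via the regularity of Landweber operators,
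\textit{Optimization} 69 (2020), 605--636; arXiv:1812.07450.

\bibitem{CLOZ14} Y. Chen, G. Lan, Y. Ouyang and W. Zhang, Fast bundle-level type
methods for unconstrained and ball-constrained convex optimization,
arXiv:1412.2128.

\bibitem{DLL24} Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free
first-order methods for convex and function-constrained optimization,
arXiv:2412.06319.

\bibitem{DGN14} O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of
smooth convex optimization with inexact oracle, \textit{Math. Program.} 146
(2014), 37--75.

\bibitem{Hau68} Y. Haugazeau, \textit{Sur les in\'equations variationnelles et la
minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.

\bibitem{KGA23} N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin,
P. Dvurechensky and A. Gasnikov, Intermediate gradient methods with relative
inexactness, arXiv:2310.00506.

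\bibitem{Lan15} G. Lan, Bundle-level type methods uniformly optimal for smooth and
nonsmooth convex optimization, \textit{Math. Program.} 149 (2015), 1--45.

\bibitem{Lan16} G. Lan, Gradient sliding for composite optimization,
\textit{Math. Program.} 159 (2016), 201--235.

\bibitem{Lan51} L. Landweber, An iteration formula for Fredholm integral equations
of the first kind, \textit{Amer. J. Math.} 73 (1951), 615--624.

\bibitem{LMWX12} G. L\'opez, V. Mart\'in-M\'arquez, F. Wang and H.-K. Xu, Solving
the split feasibility problem without prior knowledge of matrix norms,
\textit{Inverse Problems} 28 (2012), 085004.

\bibitem{Nem92} A. S. Nemirovsky, Information-based complexity of linear operator
equations, \textit{J. Complexity} 8 (1992), 153--175.

\bibitem{Nes04} Yu. Nesterov, \textit{Introductory Lectures on Convex
Optimization}, Kluwer, 2004.

\bibitem{OC15} B. O'Donoghue and E. Cand\`es, Adaptive restart for accelerated
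gradient schemes, \textit{Found. Comput. Math.} 15 (2015), 715--732.

\bibitem{OX21} Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods
for convex-concave bilinear saddle-point problems, \textit{Math. Program.} 185
(2021), 1--35.

\bibitem{Pang15} C. H. J. Pang, First order constrained optimization algorithms
with feasibility updates, arXiv:1506.08247.

\bibitem{VTG26} A. Vasin, A. Tyurin and A. Gasnikov, Adaptive first-order methods
with composite gradient error, arXiv:2610.24863.

\bibitem{WOZL26} Y. Wu, Y. Ouyang, Z. Zhang and Q. Luo, Universal and
parameter-free gradient sliding for composite optimization, arXiv:2603.23492.

\end{thebibliography}

\end{document}
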